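\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\I}{\mathbf{1}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Z}{\mathsf{Z}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Sharp measured trace inequalities for quantum covering problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

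\begin{abstract}
We prove that, for all positive trace-class operators $A$ and $B$, the measured version of $\Tr[A(\log(A+B)-\log B)]$ is at least $2/\pi$ times the functional itself, and that $2/\pi$ is optimal.
This functional controls the relative entropy error in quantum covering problems.
Cheng, Gao, Hirche, Huang, and Liu bounded it by the layer cake and sandwiched R\'enyi divergences, and Gour found the best constant in their bound.
For every order $\alpha>1$, we find explicitly the least dimension-free constant with which the measured R\'enyi divergence controls the layer cake one.
For $1<\alpha<2$, we also subtract from Gour's bound a remainder that is nonzero for every noncommuting pair of positive definite matrices.
As applications in finite dimensions, we obtain two-sided one-shot estimates for uniform convex splitting, for soft covering with independent codewords, and for privacy amplification with a uniformly random hash function.
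\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The error analysis of a one-shot quantum protocol often comes down to a single trace inequality.
For covering-type problems under the relative entropy criterion, the quantity to be estimated is
\[
L(A\Vert B):=\Tr\left[A\left(\log(A+B)-\log B\right)\right].
\]
Cheng, Gao, Hirche, Huang, and Liu \cite[Theorem 1]{CGH+25} proved that
\begin{equation}\label{eq:source}
L(A\Vert B)\le \frac{c_s}{s}\,Q_{1+s}(A\Vert B)\le\frac{c_s}{s}\,\widetilde Q_{1+s}(A\Vert B),\qquad\forall\, s\in(0,1].
\end{equation}
Here $c_s=s^s(1-s)^{1-s}$, and, with $Z_t:=(B+t\I)^{-1/2}A(B+t\I)^{-1/2}$,
\[
Q_{1+s}(A\Vert B):=s\int_0^\infty\Tr\left[Z_t^{1+s}\right]\dd t,\qquad
\widetilde Q_{1+s}(A\Vert B):=\Tr\Big[\big(B^{-\frac{s}{2(1+s)}}AB^{-\frac{s}{2(1+s)}}\big)^{1+s}\Big]
\]
are the exponentiated layer cake \cite{HT24,LHC25} and sandwiched R\'enyi divergences.
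The inequality was later applied to decoupling \cite{BCY26} and extended to semifinite von Neumann algebras \cite{LQZ26}.
Its strongest form known to us is due to Gour \cite[Theorem 1]{Gou26}:
\begin{equation}\label{eq:gour}
L(A\Vert B)\le G_s\,Q_{1+s}(A\Vert B)\le G_s\,\widetilde Q_{1+s}(A\Vert B),\qquad G_s:=\sup_{r>0}\frac{\log(1+r)}{r^s}.
\end{equation}
The constant $G_s$ is optimal, and Yamasaki \cite{Yam26} carried the sandwiched bound over to separable Hilbert spaces.

Further progress for general $A$ and $B$ must therefore change the right-hand side.
The smallest candidates compatible with data processing are the \emph{measured} quantities
\[
L^{\M}(A\Vert B):=\sup\sum_j p_j\log\Big(1+\frac{p_j}{q_j}\Big),\qquad
Q^{\M}_{1+s}(A\Vert B):=\sup\sum_j p_j^{1+s}q_j^{-s},
\]
where the suprema run over finite POVMs $(T_j)_j$, with $p_j=\Tr[AT_j]$ and $q_j=\Tr[BT_j]$.
Measured divergences give tight one-shot bounds for privacy amplification in trace distance \cite{RT26,RC26}.
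For $L$, Gour \cite[Section I]{Gou26} points out that the known routes to a measured bound incur prefactors from pinching, which leaves it unclear whether anything is gained.

We show that such prefactors can be replaced by universal constants:
\begin{align}
L^{\M}(A\Vert B)\le L(A\Vert B)&\le\frac\pi2\,L^{\M}(A\Vert B),\label{eq:intro1}\\
Q^{\M}_{1+s}(A\Vert B)\le Q_{1+s}(A\Vert B)&\le K_s\,Q^{\M}_{1+s}(A\Vert B),\qquad\forall\, s>0,\label{eq:intro2}\\
L(A\Vert B)&\le G_s\left[(1-\delta_s)Q_{1+s}(A\Vert B)+\delta_sQ^{\M}_{1+s}(A\Vert B)\right],\qquad\forall\,s\in(0,1].\label{eq:intro3}
\end{align}
The numbers $K_s$ and $\delta_s$ are explicit, and both $\pi/2$ and $K_s$ are optimal.
Each line strengthens \eqref{eq:gour} in a different respect.
\begin{enumerate}
\item The estimate \eqref{eq:intro1} is tight up to a factor $\pi/2$ for \emph{every} pair of operators, whereas the R\'enyi bounds can all be infinite when $L$ is finite.
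It turns any classical bound on $\sum_jp_j\log(1+p_j/q_j)$ into a measured quantum bound at the cost of this factor.
\item By \eqref{eq:intro2}, the sandwiched quantity in \eqref{eq:gour} can be replaced by the measured one at the cost of a factor $K_s\le\pi/2$.
The measured quantity can be finite when the sandwiched one is infinite.
\item The bound \eqref{eq:intro3} implies \eqref{eq:source} and \eqref{eq:gour}.
For $s<1$, it is strictly smaller than $G_sQ_{1+s}$ for all noncommuting positive definite matrices.
\end{enumerate}
Unlike \eqref{eq:intro3}, the purely measured bounds are not below \eqref{eq:gour} for every pair.
Some loss is unavoidable: we show that $L\le G_sQ^{\M}_{1+s}$ fails for each $s\in(0,1]$.

The proofs start from the first-order condition for an optimal measurement basis, which expresses $B$ as a linear function of $A$.
This condition belongs to the variational theory of measured divergences \cite{Mat14,BFT17,FFF25}.
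We use it to reduce \eqref{eq:intro1} to an inequality for a rank-one $A$ and a Hellinger-type divergence.
That inequality follows from a contour rotation and a pointwise estimate, in the manner of the Fej\'er--Riesz inequality \cite{Dur70} and of Pichorides \cite{Pic72}.
The constant $K_s$ comes from an extremal problem of Szeg\H{o} type on a strip.
Its weight is the density of Hirschman \cite{Hir53}, familiar from multivariate trace inequalities \cite{SBT17}.

Section~\ref{sec:main} states and proves the main theorem.
Section~\ref{sec:app} applies it to covering problems, and Appendix~\ref{sec:lemmas} proves the auxiliary lemmas.

\section{Main Result: Measured Trace Inequalities}\label{sec:main}

All divergences take values in $[0,\infty]$.
A classical term with $p_j=0$ is $0$, and one with $q_j=0<p_j$ is its limit as $q_j\searrow0$.
For singular or infinite-dimensional operators, $L(A\Vert B)$ means the increasing limit of $\Tr[A(\log(A+B+\epsilon\I)-\log(B+\epsilon\I))]$ as $\epsilon\searrow0$; see Remark~\ref{rem:def}.
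For $s>0$, put
\begin{equation}\label{eq:K}
\theta:=\frac{s}{1+s},\qquad
K_s:=\frac{\pi s\,\theta^s}{\sin\pi\theta}\,\exp\left(-\frac{2(1+s)}{\pi}\int_0^{\pi\theta}\log(2\sin v)\dd v\right).
\end{equation}
For $s\in(0,1)$, the function $r^{-s}\log(1+r)$ increases strictly up to a point $r_s$ and then decreases, because $r/((1+r)\log(1+r))$ decreases strictly from $1$ to $0$.
We set
\[
\delta_s:=1-\frac{\log(1+\theta r_s)}{\theta^s\log(1+r_s)}\in(0,1),\qquad \delta_1:=0 .
\]

\begin{theo}\label{theo:main}
Let $A$ and $B$ be positive semi-definite trace-class operators on a separable Hilbert space.
\begin{enumerate}
\item[(i)] We have $L^{\M}(A\Vert B)\le L(A\Vert B)\le\frac\pi2L^{\M}(A\Vert B)$.
\item[(ii)] For all $s>0$, we have $Q^{\M}_{1+s}(A\Vert B)\le Q_{1+s}(A\Vert B)\le K_sQ^{\M}_{1+s}(A\Vert B)$.
\item[(iii)] For all $s\in(0,1]$, we have
\[
L(A\Vert B)\le G_s\left[(1-\delta_s)Q_{1+s}(A\Vert B)+\delta_sQ^{\M}_{1+s}(A\Vert B)\right].
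\]
If $s<1$ and $A,B$ are noncommuting positive definite matrices, the right-hand side is strictly less than $G_sQ_{1+s}(A\Vert B)$.
\end{enumerate}
Neither $\pi/2$ in \textup{(i)} nor $K_s$ in \textup{(ii)} can be replaced by a smaller dimension-free constant, even for positive definite matrices.
Moreover, $K_s\le K_1=\pi/2$ for $s\le1$, and $K_s\to1$ as $s\searrow0$.
\end{theo}

Rounded values of the constants are as follows.
\[
\begin{array}{c|cccc}
s&c_s/s&G_s&K_s&\delta_s\\\hline
1/4&2.280&1.479&1.329&0.089\\
1/2&1&0.805&1.447&0.091\\
3/4&0.760&0.695&1.519&0.049\\
1&1&1&1.571&0
\end{array}
\]

We treat $L$ and $Q_{1+s}$ together.
Call $f\in C^1[0,\infty)\cap C^2(0,\infty)$ a \emph{generator} if $f(0)=f'(0)=0$, $f''>0$, and $g(z):=zf'(z)-f(z)$ is unbounded.
Since $g'(z)=zf''(z)$, the function $g$ is an increasing bijection of $[0,\infty)$.
Define $F:=f'\circ g^{-1}$ and $F^\flat(y):=F(y)-yF'(y)$. Then
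\begin{equation}\label{eq:legendre}
F'(g(z))=1/z,\qquad F^\flat(g(z))=f(z)/z .
\end{equation}
Following \cite{Fre23,HT24}, let
\[
E_\gamma(A\Vert B):=\Tr(A-\gamma B)_+=\max_{0\le T\le\I}\Tr[T(A-\gamma B)],\qquad
S_f(A\Vert B):=\int_0^\infty f''(\gamma)E_\gamma(A\Vert B)\dd\gamma ,
\]
and let $S_f^{\M}(A\Vert B)$ be the supremum of $\sum_jq_jf(p_j/q_j)$ over finite POVMs.
Write $\ell(z):=z\log(1+z)$. Lemma~\ref{lemm:rep} gives $S_f^{\M}\le S_f$ and
\begin{equation}\label{eq:LQ}
L=S_\ell,\qquad Q_{1+s}=s(1+s)\int_0^\infty\gamma^{s-1}E_\gamma\dd\gamma .
\end{equation}
This yields the lower bounds in (i) and (ii), which are the known data-processing inequalities.

For a matrix $W>0$ with eigenvalues $y_i$, we denote by $\D F[W](A)$ the directional derivative of $F$ at $W$.
In an eigenbasis of $W$, it has entries $\frac{F(y_i)-F(y_j)}{y_i-y_j}A_{ij}$, where the quotient means $F'(y_i)$ if $y_i=y_j$.

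\subsection{The Two-Sided Bound}\label{sec:two-sided}

We use the auxiliary generator $f_0(z):=(\sqrt{1+z}-1)^2$, whose associated functions are
\begin{equation}\label{eq:F0}
g_0(z)=(1+z)^{1/2}+(1+z)^{-1/2}-2,\qquad F_0\left(x+x^{-1}-2\right)=1-x^{-1}\quad(x\ge1).
\end{equation}
Thus $F_0(y)=\sqrt{y+y^2/4}-y/2$ is concave and at most $\min\{1,\sqrt y\}$.

\begin{proof}[Proof of Theorem~\ref{theo:main}\textup{(i)}]
We prove that $S_f\le\frac\pi2S_f^{\M}$ for every generator such that
\begin{equation}\label{eq:mixture}
F(y)=\int F_0(\lambda y)\dd\nu(\lambda)
\end{equation}
for a positive measure $\nu$ on $(0,\infty)$.
This covers $f=\ell$.
Indeed, in that case $y=g(z)=z^2/(1+z)=x+x^{-1}-2$ with $x=1+z$.
By \eqref{eq:legendre} and \eqref{eq:F0}, $yF'(y)=z/(1+z)=F_0(y)$, and hence $F(y)=\int_0^1F_0(\lambda y)\dd\lambda/\lambda$.

By Lemma~\ref{lemm:approx}, we may take $A$ and $B$ to be positive definite matrices.
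Lemma~\ref{lemm:basis} then provides $W>0$ with $B=\D F[W](A)$ and $\Tr[AF^\flat(W)]\le S_f^{\M}(A\Vert B)$.
The substitution $y=g(\gamma)$ gives
\begin{equation}\label{eq:Delta}
S_f(A\Vert B)=\Delta_F(A,W):=\int_0^\infty\Tr\big(F'(y)A-\D F[W](A)\big)_+\dd y .
\end{equation}
The operator inside the positive part is linear in $F$ and linear in $A$, and $\Tr(\cdot)_+$ is sublinear.
Since $0\le\lambda F_0'(\lambda y)\le F_0(\lambda y)/y$, we may differentiate \eqref{eq:mixture} under the integral sign. Therefore,
\begin{align*}
\Delta_F(A,W)
&\le\int\!\!\int_0^\infty\lambda\Tr\big(F_0'(\lambda y)A-\D F_0[\lambda W](A)\big)_+\dd y\dd\nu(\lambda)
=\int\Delta_{F_0}(A,\lambda W)\dd\nu(\lambda)\\
&\le\frac\pi2\int\Tr\big[AF_0^\flat(\lambda W)\big]\dd\nu(\lambda)
=\frac\pi2\Tr\big[AF^\flat(W)\big]\le\frac\pi2S_f^{\M}(A\Vert B),
\end{align*}
where the second inequality is Proposition~\ref{prop:hellinger} below.
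\end{proof}

\begin{prop}\label{prop:hellinger}
For all matrices $A\ge0$ and $W>0$, we have $\Delta_{F_0}(A,W)\le\frac\pi2\Tr[AF_0^\flat(W)]$.
\end{prop}

\begin{proof}
The left-hand side is subadditive in $A$ and the right-hand side is linear, so we may assume $A=|a\rangle\langle a|\neq0$.
Write $W=X+X^{-1}-2\I$, where $X$ has eigenvalues $x_i>1$.
By \eqref{eq:F0}, the divided differences of $F_0$ at the eigenvalues of $W$ equal $1/(x_ix_j-1)$. Hence
\[
B:=\D F_0[W](A)=\sum_{k\ge1}X^{-k}AX^{-k}\ge0,\qquad XBX=A+B .
\]
The range of $B$ is the span of the vectors $X^{-k}a$, $k\geq1$.
It is invariant under $X^{-1}$, hence under $X$, and so it contains $a$.
Restricting to this subspace, we may assume $B>0$.
Put $C:=B^{1/2}XB^{1/2}$, so that $C^2=B^2+B^{1/2}AB^{1/2}$.
By \eqref{eq:legendre}, $F_0^\flat(W)=(X-\I)^2(X^2-\I)^{-1}$, which gives
\begin{equation}\label{eq:bures}
\Tr\big[AF_0^\flat(W)\big]=\Tr\big[B(X-\I)^2\big]=\Tr A+2\Tr B-2\Tr C .
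\end{equation}
(This is the squared Bures distance between $A+B$ and $B$, and $X$ is the Fuchs--Caves observable \cite{FC95}.)

Let $m(w):=\langle a|(B+w\I)^{-1}|a\rangle$.
The only nonzero eigenvalue of $Z_t$ is $m(t)$, so \eqref{eq:Delta} and Lemma~\ref{lemm:rep} give
\[
\Delta:=\Delta_{F_0}(A,W)=\int_0^\infty g_0(m(t))\dd t .
\]
We have $\re m(w)>0$ for $\re w\ge0$.
With the principal square root, $g_0\circ m$ is thus holomorphic near this closed half-plane.
It is $O(|w|^{-2})$ at infinity, as $g_0(z)=O(z^2)$ at $0$.
Rotating the path of integration to the negative imaginary axis yields $\int_0^\infty g_0(m(-\ii\eta))\dd\eta=\ii\Delta$. In particular,
\begin{equation}\label{eq:rotated}
\Delta=\int_0^\infty\big(\im g_0-\re g_0\big)\big(m(-\ii\eta)\big)\dd\eta .
\end{equation}
Write $1+m=R^2\e^{2\ii\varphi}$ with $R>0$ and $|\varphi|<\pi/4$.
By the arithmetic--geometric mean inequality and $x-1\ge\log x$,
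\begin{equation}\label{eq:pointwise}
\begin{aligned}
\re g_0(m)-\im g_0(m)&=R(\cos\varphi-\sin\varphi)+R^{-1}(\cos\varphi+\sin\varphi)-2\\
&\ge2\sqrt{\cos2\varphi}-2\ \ge\ \log\cos2\varphi=\log\frac{1+\re m}{|1+m|}.
\end{aligned}
\end{equation}
The determinant formula for rank-one perturbations gives
\[
|1+m(-\ii\eta)|^2=\frac{\det((A+B)^2+\eta^2\I)}{\det(B^2+\eta^2\I)},\qquad
1+\re m(-\ii\eta)=\frac{\det(C^2+\eta^2\I)}{\det(B^2+\eta^2\I)} .
\]
Moreover, $\int_0^\infty\log\det(\I+\eta^{-2}Y^2)\dd\eta=\pi\Tr Y$ for $Y\ge0$.
Inserting \eqref{eq:pointwise} into \eqref{eq:rotated}, we arrive at
\[
\Delta\le\frac\pi2\Tr A-\pi\left(\Tr C-\Tr B\right),
\]
which is $\pi/2$ times \eqref{eq:bures}.
\end{proof}

\subsection{The R\'enyi Comparison}\label{sec:renyi}

Fix $s>0$, and note that $(1+s)(1-\theta)=1$ and $s(1-\theta)=\theta$.
The generator $f(z)=z^{1+s}/s$ has $g(z)=z^{1+s}$, $F(y)=y^\theta/\theta$, and $F^\flat(y)=y^\theta/s$.
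For $k\in\mathbb R$, let
\[
w_+=w_+(k):=\frac{1-\theta}2+\ii k,\qquad w_-=w_-(k):=-\frac\theta2+\ii k,\qquad
\beta(k):=\frac{\sin\pi\theta}{\theta\,(\cosh2\pi k+\cos\pi\theta)} ,
\]
and let $\Sigma$ be the closed strip between the lines $w_\pm(\mathbb R)$.
All integrals in $k$ are over $\mathbb R$.
By Lemma~\ref{lemm:strip}, $\beta$ is a probability density and
\begin{equation}\label{eq:T}
\D F[W](Y)=\mathcal T_W(Y):=\int\beta(k)\,W^{-w_+}\,Y\,W^{-\overline{w_+}}\dd k .
\end{equation}
The same lemma supplies a number $\mu>0$ with $s\mu^{1+s}=K_s$, and two functions $U$ and $V$ on $\Sigma$.
The only pole of $U$ is a simple one at $0$ with residue $1$, the function $V$ is holomorphic with $V(0)=1$, and
\begin{align}
\frac1{4\pi^2}\int\frac{|U(w_+)|^2}{\beta(k)}\dd k&=\theta\mu,&
\frac1{2\pi}\int|U(w_-)|^2\dd k&=(1-\theta)\mu,\label{eq:U}\\
\int\beta(k)|V(w_+)|^2\dd k&=\frac\theta\mu,&
\frac1{2\pi}\int|V(w_-)|^2\dd k&=\frac{1-\theta}\mu .\label{eq:V}
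\end{align}
We use $U$ for the upper bound and $V$ for its optimality.

\begin{proof}[Proof of Theorem~\ref{theo:main}\textup{(ii)}]
By Lemmas~\ref{lemm:approx} and \ref{lemm:basis}, it suffices to show $Q_{1+s}(A\Vert B)\le K_s\Tr[AW^\theta]$ for matrices $A,W>0$ and $B=\mathcal T_W(A)$.
Define
\[
u_\pm(y):=\pm\frac1{2\pi}\int U(w_\pm)\,y^{-w_\pm}\dd k,\qquad y>0 .
\]
Since $U$ decays exponentially in $\Sigma$, the residue theorem gives $u_++u_-=1$.
For $\lambda>0$, put $Y_\pm:=u_\pm(W/\lambda)$.
For every vector $\psi$, the Cauchy--Schwarz inequality, \eqref{eq:T}, and \eqref{eq:U} give
\[
\big\|A^{1/2}Y_+^*\psi\big\|
\le\frac{\lambda^{(1-\theta)/2}}{2\pi}\int|U(w_+)|\,\big\|A^{1/2}W^{-\overline{w_+}}\psi\big\|\dd k
\le\sqrt{\theta\mu\lambda^{1-\theta}\,\langle\psi|B|\psi\rangle}.
\]
As $Y_++Y_-=\I$, convexity of the squared norm now yields
\[
A\le\frac{Y_+AY_+^*}{\theta}+\frac{Y_-AY_-^*}{1-\theta}\le\gamma B+\frac{Y_-AY_-^*}{1-\theta},\qquad\gamma:=\mu\lambda^{1-\theta}.
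\]
Hence $E_\gamma(A\Vert B)\le(1-\theta)^{-1}\Tr[A\,|u_-(W/\lambda)|^2]$.
By Plancherel's theorem in the variable $\log x$ and by \eqref{eq:U},
\[
\int_0^\infty\lambda^\theta|u_-(y/\lambda)|^2\,\frac{\mathrm d\lambda}\lambda
=y^\theta\int_0^\infty\big|x^{-\theta/2}u_-(x)\big|^2\,\frac{\mathrm dx}x=(1-\theta)\mu\,y^\theta .
\]
Finally, $s(1+s)\gamma^{s-1}\dd\gamma=s\mu^s\lambda^{\theta-1}\dd\lambda$, so \eqref{eq:LQ} gives $Q_{1+s}(A\Vert B)\le s\mu^{1+s}\Tr[AW^\theta]$.
\end{proof}

\subsection{Optimality of the Constants}\label{sec:optimal}

We prove the last two sentences of Theorem~\ref{theo:main} in four steps.

\smallskip\noindent\emph{Step 1: an upper bound on the measured quantity.}
Let $W>0$ be bounded with bounded inverse, let $A\ge0$ be trace-class, and let $B=\mathcal T_W(A)$. We claim that
\begin{equation}\label{eq:converse}
Q^{\M}_{1+s}(A\Vert B)\le\Tr[AW^\theta].
\end{equation}
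The argument is that of the variational formula in \cite{BFT17}.
The operator concave function $y^\theta$ lies below its tangent at $W$, and $\mathcal T_W(W)=W^\theta$.
By \eqref{eq:T}, this means that
\[
\Omega^\theta\le(1-\theta)W^\theta+\theta\,\mathcal T_W(\Omega)
\]
for all bounded $\Omega\ge0$, first for $W$ with finite spectrum and then in general by norm approximation.
As $\beta$ is even, $\Tr[A\,\mathcal T_W(\Omega)]=\Tr[B\Omega]$.
Given a POVM $(T_j)_j$ and numbers $y_j\ge0$, take $\Omega=\sum_jy_jT_j$.
The operator Jensen inequality gives
\[
\sum_j\big[(1+s)p_jy_j^\theta-sq_jy_j\big]\le(1+s)\Tr[A\Omega^\theta]-s\Tr[B\Omega]\le\Tr[AW^\theta].
\]
The supremum of the $j$-th summand over $y_j$ is $p_j^{1+s}q_j^{-s}$, which proves \eqref{eq:converse}.

\smallskip\noindent\emph{Step 2: the extremal family.}
On $L^2([-R,R])$, let $W$ be multiplication by $\e^x$, let $A=|a\rangle\langle a|$ with $a(x)=\e^{-\theta x/2}$, and let $B=\mathcal T_W(A)$.
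By \eqref{eq:converse}, $Q^{\M}_{1+s}(A\Vert B)\le2R$.
Take $\xi\in L^2(\mathbb R)$ supported in $[-R_0,R_0]$ with $\int\xi=1$, and set
\[
\widehat\xi(w):=\int\xi(x)\e^{-wx}\dd x,\qquad
b:=\int\beta(k)|\widehat\xi(w_+)|^2\dd k,\qquad
n:=\frac1{2\pi}\int|\widehat\xi(w_-)|^2\dd k .
\]
For $|\tau|\le R-R_0$, the vector $\psi(x):=\overline{\xi(x-\tau)}\,\e^{\theta x/2}$ satisfies $\langle\psi|W^{-w}|a\rangle=\e^{-w\tau}\widehat\xi(w)$. Together with Plancherel's theorem, this gives
\[
\langle\psi|A|\psi\rangle=1,\qquad\langle\psi|B|\psi\rangle=b\,\e^{-(1-\theta)\tau},\qquad\|\psi\|^2=n\,\e^{\theta\tau}.
\]
For $\gamma=(\theta/b)\e^{(1-\theta)\tau}$, testing with $\psi$ shows that $E_\gamma(A\Vert B)\ge(1-\theta)\e^{-\theta\tau}/n$.
Also, $s(1+s)\gamma^{s-1}\dd\gamma=s(\theta/b)^s\e^{\theta\tau}\dd\tau$.
Integrating over $|\tau|\le R-R_0$ in \eqref{eq:LQ}, we obtain
\begin{equation}\label{eq:ratio}
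\liminf_{R\to\infty}\frac{Q_{1+s}(A\Vert B)}{Q^{\M}_{1+s}(A\Vert B)}\ge s\Big(\frac\theta b\Big)^s\frac{1-\theta}n .
\end{equation}

\smallskip\noindent\emph{Step 3: the choice of $\xi$.}
For $\epsilon\in(0,1)$, the function $V_\epsilon(w):=V(w)\e^{\epsilon w^2}$ has Gaussian decay in $\Sigma$, because $V$ grows at most exponentially.
By Cauchy's theorem,
\[
\xi_\epsilon(x):=\frac1{2\pi}\int V_\epsilon(c+\ii k)\,\e^{(c+\ii k)x}\dd k
\]
does not depend on $c\in[-\frac\theta2,\frac{1-\theta}2]$.
For each such $c$, the function $\xi_\epsilon(x)\e^{-cx}$ is bounded and square integrable, with Fourier transform $V_\epsilon(c+\ii k)$.
In particular, $\xi_\epsilon$ decays exponentially at both ends and $\int\xi_\epsilon=V_\epsilon(0)=1$.
Let $\xi$ be its restriction to $[-R_0,R_0]$, normalized to have integral $1$.
As $R_0\to\infty$, Plancherel's theorem and the boundedness of $\beta$ show that $b$ and $n$ tend to the integrals in \eqref{eq:V} with $V_\epsilon$ in place of $V$.
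As $\epsilon\searrow0$, these tend to $\theta/\mu$ and $(1-\theta)/\mu$ by dominated convergence.
The right-hand side of \eqref{eq:ratio} thus comes arbitrarily close to $s\mu^{1+s}=K_s$.
So $K_s$ is optimal, and by Lemma~\ref{lemm:approx} it is already optimal for positive definite matrices.

\smallskip\noindent\emph{Step 4: the value $\pi/2$.}
Formula \eqref{eq:K} gives $K_s\to1$ as $s\searrow0$.
It also gives $K_1=\pi/2$, since $\int_0^{\pi/2}\log(2\sin v)\dd v=0$.
For $s<1$ we have $\theta<1/2$, and $\int_0^\infty F_0(\lambda y)\lambda^{-1-\theta}\dd\lambda$ is a finite multiple of $y^\theta$.
Then \eqref{eq:mixture} holds, so $Q_{1+s}\le\frac\pi2Q^{\M}_{1+s}$, and the optimality of $K_s$ forces $K_s\le\pi/2$.

Lastly, $\ell''(z)=(2+z)/(1+z)^2$ increases to $2$ as $z\searrow0$. Hence, as $\epsilon\searrow0$,
\begin{equation}\label{eq:scaling}
\epsilon^{-2}L(\epsilon A\Vert B)=\int_0^\infty\ell''(\epsilon\gamma)E_\gamma(A\Vert B)\dd\gamma\ \nearrow\ Q_2(A\Vert B),
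\end{equation}
whereas $\epsilon^{-2}L^{\M}(\epsilon A\Vert B)\le Q_2^{\M}(A\Vert B)$.
Any constant that works in (i) therefore works in (ii) for $s=1$, and must be at least $\pi/2$. \qed

\subsection{The Remainder Term}\label{sec:remainder}

\begin{proof}[Proof of Theorem~\ref{theo:main}\textup{(iii)}]
For $s=1$ we have $G_1=1$, and the claim follows from \eqref{eq:LQ} and $\ell''\le2$.
Let $s<1$ and $r=r_s$.
We first prove the scalar inequality
\begin{equation}\label{eq:scalar}
\ell(z)\le G_s\left[(1-\delta_s)z^{1+s}+\delta_s(1+s)r^s(z-\theta r)_+\right],\qquad z\ge0 .
\end{equation}
For $z\le\theta r$, it holds because $z^{-s}\log(1+z)$ increases on $(0,r)$ and equals $G_s(1-\delta_s)$ at $\theta r$.
For the remaining range, let $u(z)$ be the right-hand side minus the left-hand side, with $(z-\theta r)_+$ replaced by $z-\theta r$.
The line $(1+s)r^s(z-\theta r)$ is the tangent to $z^{1+s}$ at $r$, and $G_sz^{1+s}$ touches $\ell$ at $r$.
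Thus $u(\theta r)=u(r)=u'(r)=0$.
Next, $z^{1-s}u''(z)$ is a constant minus $z^{1-s}\ell''(z)$, and
\[
z\frac{\mathrm d}{\mathrm dz}\log\big(z^{1-s}\ell''(z)\big)=\frac2{(1+z)(2+z)}-s
\]
has a negative derivative.
Counting multiplicities, $u''$ has at most two zeros in $(0,\infty)$, so $u$ has at most four.
Their number is odd, since $u(0)<0$ and $u(z)\to+\infty$.
Hence the only zeros are a simple one at $\theta r$ and a double one at $r$, and $u\ge0$ on $[\theta r,\infty)$.

We lift \eqref{eq:scalar} to operators by the method of \cite{LHC25,Gou26}.
We may assume $Q_{1+s}(A\Vert B)<\infty$.
Then the convex function $\gamma\mapsto E_\gamma(A\Vert B)$ decreases to $0$, so it equals $\int(z-\gamma)_+\dd\varrho(z)$ for a positive measure $\varrho$ on $(0,\infty)$.
By Tonelli's theorem, $S_f(A\Vert B)=\int f\dd\varrho$ for every generator. Integrating \eqref{eq:scalar} gives
\[
L(A\Vert B)\le G_s\left[(1-\delta_s)Q_{1+s}(A\Vert B)+\delta_s(1+s)r^sE_{\theta r}(A\Vert B)\right].
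\]
Let $T$ be an optimal test for $E_{\theta r}$, and let $p=\Tr[AT]$ and $q=\Tr[BT]$.
The tangent inequality yields $(1+s)r^s(p-\theta rq)\le p^{1+s}q^{-s}\le Q^{\M}_{1+s}(A\Vert B)$, which proves the bound.

For strictness, suppose that $A,B>0$ are matrices with $Q^{\M}_{1+s}(A\Vert B)=Q_{1+s}(A\Vert B)$; such equality cases are also studied in \cite[Section VII]{HMT26}.
By \eqref{eq:converse}, the basis from Lemma~\ref{lemm:basis} attains $Q^{\M}_{1+s}(A\Vert B)$.
By \eqref{eq:LQ} and continuity, $\sum_i(p_i-\gamma q_i)_+=E_\gamma(A\Vert B)$ for all $\gamma>0$.
The spectral projection of $W$ for $(\gamma^{1+s},\infty)$ is then an optimal test for $A-\gamma B$, and so commutes with $A-\gamma B$.
Each of these projections occurs for a whole interval of $\gamma$, so it commutes with $A$.
Hence $W$ commutes with $A$, and so does $B=\D F[W](A)=F'(W)A$.
\end{proof}

The weight $\delta_s$ cannot be raised to $1$, as the next statement shows.

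\begin{prop}\label{prop:Cs}
Let $C_s$ be the least constant such that $L(A\Vert B)\le C_sQ^{\M}_{1+s}(A\Vert B)$ for all $A,B$ as in Theorem~\ref{theo:main}. Then $C_1=\pi/2$ and
\[
G_s<C_s\le G_s\left[(1-\delta_s)K_s+\delta_s\right],\qquad\forall\,s\in(0,1].
\]
In particular, $C_s/G_s\to1$ as $s\searrow0$.
\end{prop}

We do not determine $C_s$ for $0<s<1$, and we do not claim that $\delta_s$ is the largest admissible weight.

\begin{proof}
The upper bound combines (ii) and (iii), and $C_1\ge K_1=\pi/2$ follows from \eqref{eq:scaling}.
Let $s<1$, $r=r_s$, and $z>r$.
Take $W=\operatorname{diag}(r^{1+s},z^{1+s})$, $A=|a\rangle\langle a|$ with $a=(1,\sqrt\epsilon)$, and $B=\mathcal T_W(A)$.
Then $B_{11}=1/r$, $B_{22}=\epsilon/z$, and $B_{12}=\kappa\sqrt\epsilon$, where $\kappa<1/r$ by strict concavity of $y^\theta$.
By \eqref{eq:converse}, $Q^{\M}_{1+s}(A\Vert B)\le r^s+\epsilon z^s$.

For $\gamma<r$, put $v=1-\gamma/r$ and $c=1-\gamma\kappa\ge1-r\kappa>0$.
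Testing $A-\gamma B$ with the vector $(v,c\sqrt\epsilon)$ gives $E_\gamma(A\Vert B)\ge v+\epsilon c^2v/(v^2+\epsilon c^2)$.
Since $\int_0^r\ell''(\gamma)v\dd\gamma=\log(1+r)=G_sr^s$, monotone convergence shows that, as $\epsilon\searrow0$,
\[
\frac{L(A\Vert B)-G_sr^s}\epsilon\ge\int_0^r\frac{\ell''(\gamma)\,c^2v}{v^2+\epsilon c^2}\dd\gamma\ \longrightarrow\ \int_0^r\frac{\ell''(\gamma)\,c^2}{1-\gamma/r}\dd\gamma=\infty .
\]
Thus $L(A\Vert B)>G_sQ^{\M}_{1+s}(A\Vert B)$ for small $\epsilon$.
\end{proof}

\begin{remark}
The gains in (i) and (ii) can be infinite.
For $A=\operatorname{diag}(j^{-3})_{j\ge1}$ and $B=\operatorname{diag}(\e^{-j})_{j\ge1}$, the quantity $L^{\M}$ is finite, while $Q_{1+s}=\infty$ for all $s>0$.
Next, let $B=\operatorname{diag}(2^{-j})_{j\ge1}$ and $A=|a\rangle\langle a|$ with $|a_j|^2=2^{-\theta j}/j$.
Then $\widetilde Q_{1+s}=(\sum_j1/j)^{1+s}=\infty$, while
\[
Q^{\M}_{1+s}\le Q_{1+s}=s\int_0^\infty\bigg(\sum_{j\ge1}\frac1j\,\frac{(2^jt)^{1-\theta}}{1+2^jt}\bigg)^{1+s}\frac{\mathrm dt}t<\infty .
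\]
Finiteness follows from Young's convolution inequality, since $\sum_jj^{-1-s}<\infty$ and the kernel decays exponentially in $|j+\log_2t|$.
\end{remark}

\section{Applications}\label{sec:app}

We now show that $L^{\M}$ governs the error of the basic covering protocols from both sides.
All systems in this section are finite-dimensional, and $D(A\Vert B):=\Tr[A(\log A-\log B)+B-A]\ge0$.
The upper bounds combine Theorem~\ref{theo:main} with the reductions of \cite{CGH+25}.
The lower bounds use the standard superadditivity consequence of strong subadditivity \cite{LR73}, together with
\begin{equation}\label{eq:chi}
\chi(v):=(1+v)\log(1+v)-v\ge\tfrac12\ell(v),\qquad v\ge0,
\end{equation}
which restates $\log(1+v)\ge2v/(2+v)$.
We abbreviate
\[
\overline Q_{1+s}:=(1-\delta_s)Q_{1+s}+\delta_sQ^{\M}_{1+s}\le\min\big\{Q_{1+s},\,K_sQ^{\M}_{1+s}\big\}.
\]

\subsection{Convex Splitting and Soft Covering}

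\begin{defn}[Uniform convex splitting \cite{ADJ17}]\label{defn:split}
Let $\rho_{\A\B}$ and $\tau_\A$ be states with $\operatorname{supp}\rho_\A\subseteq\operatorname{supp}\tau_\A$, and let $\sigma_{\A\B}:=\tau_\A\otimes\rho_\B$.
The error of convex splitting with $M$ registers is
\[
\varepsilon_M:=D\big(\omega\,\Vert\,\tau_\A^{\otimes M}\otimes\rho_\B\big),\qquad
\omega:=\frac1M\sum_{m=1}^M\rho_{\A_m\B}\otimes\bigotimes_{m'\ne m}\tau_{\A_{m'}} .
\]
\end{defn}

If $\A$ is classical and $\tau_\A=\rho_\A$, then $\varepsilon_M=\mathbb E\,D(\frac1M\sum_m\rho_\B^{x(m)}\Vert\rho_\B)$ is the soft covering error for $M$ independent codewords.

\begin{prop}\label{prop:split}
In the setting of Definition~\ref{defn:split},
\[
\frac12L^{\M}(\rho_{\A\B}\Vert M\sigma_{\A\B})-\frac1M\le\varepsilon_M\le\frac\pi2L^{\M}(\rho_{\A\B}\Vert M\sigma_{\A\B}).
\]
Moreover, $\varepsilon_M\le G_sM^{-s}\,\overline Q_{1+s}(\rho_{\A\B}\Vert\sigma_{\A\B})$ for all $s\in(0,1]$.
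\end{prop}

For uniform weights, the last bound strengthens those of \cite[Sections 3.1 and 3.3]{CGH+25}, also after Gour's constant is inserted there.

\begin{proof}
It is shown in \cite[Section 3.3]{CGH+25} that $\varepsilon_M\le M\,L(\rho_{\A\B}/M\Vert\sigma_{\A\B})$, which equals $L(\rho_{\A\B}\Vert M\sigma_{\A\B})$.
Theorem~\ref{theo:main} gives both upper bounds.

Since $\omega_\B=\rho_\B$, the inequality $H(\A_1\ldots\A_M|\B)_\omega\le\sum_mH(\A_m|\B)_\omega$ implies $\varepsilon_M\ge\sum_mD(\omega_{\A_m\B}\Vert\sigma_{\A\B})$.
Here $\omega_{\A_m\B}=\sigma_{\A\B}+(\rho_{\A\B}-\sigma_{\A\B})/M$.
Take any POVM, with outcome distributions $p$ for $\rho_{\A\B}$ and $q$ for $\sigma_{\A\B}$.
Outcomes with $q_j=0$ have $p_j=0$ and can be dropped.
With $v_j:=p_j/(Mq_j)$, data processing, convexity of $\chi$, and \eqref{eq:chi} give
\[
\varepsilon_M\ge M\sum_jq_j\,\chi\Big(v_j-\frac1M\Big)
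\ge\sum_jq_j\big[M\chi(v_j)-\log(1+v_j)\big]
\ge\frac12\sum_jp_j\log(1+v_j)-\frac1M .
\]
It remains to optimize over the POVM.
\end{proof}

\subsection{Privacy Amplification}

\begin{defn}\label{defn:PA}
Let $\rho_{\X\E}=\sum_x|x\rangle\langle x|\otimes\rho_x$ be a classical-quantum state with subnormalized blocks $\rho_x$.
The error of a random hash function $h:\X\to\Z$ is
\[
\varepsilon:=\mathbb E_h\,D\Big(\sum_x|h(x)\rangle\langle h(x)|\otimes\rho_x\,\Big\Vert\,\frac{\I_\Z}{|\Z|}\otimes\rho_\E\Big).
\]
\end{defn}

\begin{prop}\label{prop:PA}
Let $\sigma_{\X\E}:=\I_\X\otimes\rho_\E/|\Z|$. If $h$ is $2$-universal, then
\[
\varepsilon\le\frac\pi2L^{\M}(\rho_{\X\E}\Vert\sigma_{\X\E})
\qquad\text{and}\qquad
\varepsilon\le G_s|\Z|^s\,\overline Q_{1+s}(\rho_{\X\E}\Vert\I_\X\otimes\rho_\E),\quad\forall\,s\in(0,1].
\]
If $h$ is uniformly distributed over all functions, then also
$\varepsilon\ge\frac12\big(1-\frac1{|\Z|}\big)^2L^{\M}(\rho_{\X\E}\Vert\sigma_{\X\E})$.
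\end{prop}

For a uniformly random function, the two measured bounds differ by a factor that tends to $\pi$ as $|\Z|$ grows.
This is a relative entropy counterpart of the trace distance estimates of Regula and Cheng \cite{RC26}, whose lower bound needs only a four-wise assumption on the hash family.

\begin{proof}
For $2$-universal $h$, it is shown in \cite[Section 3.2]{CGH+25} that $\varepsilon\le\sum_xL(\rho_x\Vert\rho_\E/|\Z|)$, which equals $L(\rho_{\X\E}\Vert\sigma_{\X\E})$.
The upper bounds follow from Theorem~\ref{theo:main}.

For uniformly random $h$, the average output is $\I_\Z\otimes\rho_\E/|\Z|$ and the values $h(x)$ are independent.
Thus $\varepsilon=I(h:\Z\E)\ge\sum_xI(h(x):\Z\E)$.
Given $h(x)=z$, the $z$-th block of the output is $\rho_\E/|\Z|+c\rho_x$, where $c=1-1/|\Z|$.
We discard the nonnegative contributions of the other blocks and apply any POVM on $\X\E$, with outcome weights $p$ for $\rho_{\X\E}$ and $q$ for $\sigma_{\X\E}$:
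\[
\varepsilon\ge D(\sigma_{\X\E}+c\rho_{\X\E}\Vert\sigma_{\X\E})\ge\sum_jq_j\,\chi(cp_j/q_j)\ge\frac{c^2}2\sum_jq_j\,\ell(p_j/q_j).
\]
The last step uses \eqref{eq:chi} and $\log(1+cv)\ge c\log(1+v)$.
\end{proof}

\appendix

\section{Auxiliary Lemmas}\label{sec:lemmas}

Representations of the following kind are known; see \cite{HT24,LHC25,YG26}.
We include a short eigenvalue-counting proof that covers trace-class operators.

\begin{lemm}[Integral representation]\label{lemm:rep}
For every generator $f$ and all trace-class $A,B\ge0$,
\[
S_f^{\M}(A\Vert B)\le S_f(A\Vert B)=\int_0^\infty\Tr[g(Z_t)]\dd t .
\]
Moreover, \eqref{eq:LQ} holds.
\end{lemm}

\begin{proof}
The inequality follows from $qf(p/q)=\int_0^\infty f''(\gamma)(p-\gamma q)_+\dd\gamma$ and $\sum_j(p_j-\gamma q_j)_+\le E_\gamma(A\Vert B)$.

Let $N(\gamma,t)$ be the number of eigenvalues of $Z_t$ above $\gamma>0$.
It is the largest dimension of a subspace on which $Z_t-\gamma\I$ is positive definite.
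By congruence with $(B+t\I)^{1/2}$, it is also the number of eigenvalues of $A-\gamma B$ above $\gamma t$.
Hence $\int_0^\infty N(\gamma,t)\dd t=E_\gamma(A\Vert B)/\gamma$.
Since $\Tr[g(Z_t)]=\int_0^\infty\gamma f''(\gamma)N(\gamma,t)\dd\gamma$, the equality follows from Tonelli's theorem.

The choice $f(z)=z^{1+s}$ gives the formula for $Q_{1+s}$.
For $f=\ell$, we have $g(z)=z^2/(1+z)$ and
\[
\Tr[g(Z_t)]=\Tr\big[A\big((B+t\I)^{-1}-(A+B+t\I)^{-1}\big)\big].
\]
The integral of this expression over $t>\epsilon$ is $\Tr[A(\log(A+B+\epsilon\I)-\log(B+\epsilon\I))]$, so $S_\ell=L$.
\end{proof}

\begin{remark}\label{rem:def}
For finite-rank projections $P_n\nearrow\I$, we have $E_\gamma(P_nAP_n\Vert P_nBP_n)\nearrow E_\gamma(A\Vert B)$.
Thus $L$ is the limit of its finite-rank compressions, in agreement with its meaning in \cite{CGH+25}.
\end{remark}

\begin{lemm}[Reduction to matrices]\label{lemm:approx}
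If $S_f\le\kappa S_f^{\M}$ holds for all pairs of positive definite matrices, then it holds for all trace-class $A,B\ge0$.
\end{lemm}

\begin{proof}
The scalar case shows that $\kappa\ge1$.
If $A=0$ or $B=0$, the trivial POVM gives $S_f=S_f^{\M}$.
Otherwise, take nonzero finite-rank projections $P_n\nearrow\I$ and put
\[
\Lambda_n(Y):=\Big(1-\frac1n\Big)P_nYP_n+\frac{\Tr Y}{n\Tr P_n}\,P_n .
\]
The operators $\Lambda_n(A)$ and $\Lambda_n(B)$ are positive definite on the range of $P_n$, and they converge to $A$ and $B$ in trace norm.
The adjoint of $\Lambda_n$ maps a POVM to positive operators with sum at most $\I$, and these can be completed to a POVM.
As $f\ge0$, we get $S_f^{\M}(\Lambda_n(A)\Vert\Lambda_n(B))\le S_f^{\M}(A\Vert B)$.
Each $E_\gamma$ is continuous in trace norm, so Fatou's lemma finishes the proof.
\end{proof}

\begin{lemm}[Optimal basis]\label{lemm:basis}
Let $f$ be a generator and let $A,B$ be positive definite matrices.
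Choose an orthonormal basis $(e_i)_i$ that maximizes $\sum_iq_if(p_i/q_i)$, where $p_i=\langle e_i|A|e_i\rangle$ and $q_i=\langle e_i|B|e_i\rangle$.
Then $W:=\sum_ig(p_i/q_i)|e_i\rangle\langle e_i|$ satisfies
\[
B=\D F[W](A),\qquad\Tr\big[AF^\flat(W)\big]=\sum_iq_if(p_i/q_i)\le S_f^{\M}(A\Vert B).
\]
\end{lemm}

\begin{proof}
A maximizer exists by compactness, and the second identity follows from \eqref{eq:legendre}.
Put $z_i=p_i/q_i$ and $y_i=g(z_i)$.
The partial derivatives of $q_if(p_i/q_i)$ in $p_i$ and $q_i$ are $F(y_i)$ and $-y_i$.
Rotating the basis by $\e^{\epsilon Y}$ with $Y^*=-Y$ and differentiating at $\epsilon=0$ gives $\Tr[F(W)[A,Y]]=\Tr[W[B,Y]]$.
As $Y$ is arbitrary, $[F(W),A]=[W,B]$.
This is the claimed formula for $B_{ij}$ whenever $y_i\ne y_j$.

If $z_i=z_j=z$, we must show that $A_{ij}=zB_{ij}$.
This is clear for $i=j$.
For $i\ne j$, the compression of $A-zB$ to the span of $e_i$ and $e_j$ has zero diagonal.
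If it were nonzero, replacing $e_i,e_j$ by its eigenvectors would produce two different ratios while preserving $p_i+p_j$ and $q_i+q_j$.
By strict convexity of $f$, this would increase the sum, contrary to maximality.
\end{proof}

\begin{lemm}[Extremal functions on a strip]\label{lemm:strip}
Let $s>0$, and use the notation of Section~\ref{sec:renyi}.
Then $\beta$ is a probability density, and \eqref{eq:T} holds for $W>0$ with finite spectrum.
Moreover, there are $\mu>0$ with $s\mu^{1+s}=K_s$ and functions $U,V$ satisfying \eqref{eq:U} and \eqref{eq:V} such that:
\begin{enumerate}
\item[(a)] $U$ is holomorphic near $\Sigma$ except for a simple pole at $0$ with residue $1$, and $U(w)=O(\e^{-\pi|\im w|})$ as $w\to\infty$ in $\Sigma$;
\item[(b)] $V$ is holomorphic near $\Sigma$, grows at most exponentially in $\Sigma$, and has $V(0)=1$.
\end{enumerate}
\end{lemm}

\begin{proof}
By the Poisson formula for a strip (see \cite{Hir53,SBT17}, rescaled here to width $1/2$), the harmonic measure of $\Sigma$ at $0$ has the densities
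\[
\omega_\pm(k)=\frac{\sin\pi\theta}{\cosh2\pi k\pm\cos\pi\theta}
\]
on the lines $w_\pm(\mathbb R)$, with masses $\theta$ and $1-\theta$, respectively.
Thus $\beta=\omega_+/\theta$ is a probability density.
Applying the Poisson formula to $w\mapsto\sinh(x(w+\theta/2))$ for real $x$, and using that $\omega_\pm$ are even, we find
\[
\int\beta(k)\e^{-\ii kx}\dd k=\frac{\sinh(\theta x/2)}{\theta\sinh(x/2)} .
\]
With $x=\log(y/y')$, this reads $\int\beta(k)\,y^{-w_+}(y')^{-\overline{w_+}}\dd k=\frac{y^\theta-(y')^\theta}{\theta(y-y')}$, which is \eqref{eq:T}.

Consider the Poisson integral of the boundary data $\frac12\log(2\pi\beta(k))$ at $w_+(k)$ and $0$ at $w_-(k)$.
The data are bounded above and grow linearly in absolute value.
Hence the Poisson integral is bounded above and is $O(1+|\im w|)$.
The data are also real-analytic, so it extends harmonically across both lines by reflection.
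Exponentiating a holomorphic function with this real part, we obtain a zero-free function $\phi$, holomorphic near $\Sigma$, with
\[
|\phi(w_+)|^2=2\pi\beta(k),\qquad|\phi(w_-)|=1,\qquad\log|\phi(0)|^2=\int\omega_+(k)\log(2\pi\beta(k))\dd k .
\]
On $\Sigma$, the function $\phi$ is bounded and $1/\phi$ grows at most exponentially. Define
\[
U(w):=\frac\pi{\sin\pi w}\,\frac{\phi(w)}{\phi(0)},\qquad
V(w):=\frac{\sin\pi\theta}{\sin\pi(w+\theta)}\,\frac{\phi(0)}{\phi(w)},\qquad
\mu:=\frac\pi{|\phi(0)|^2\sin\pi\theta} .
\]
Properties (a) and (b) hold because $|\re w|<1/2$ and $0<\re(w+\theta)<1$ on $\Sigma$.
The four identities in \eqref{eq:U} and \eqref{eq:V} follow from the masses of $\omega_\pm$ and
\[
|\sin\pi w_\pm|^{-2}=|\sin\pi(w_\pm+\theta)|^{-2}=\frac{2\omega_\pm(k)}{\sin\pi\theta}.
\]

To compute $\mu$, substitute $\e^{2\pi k}=\sin v/\sin(\pi\theta-v)$ with $v\in(0,\pi\theta)$.
Then $\omega_+(k)=2\sin v\,\sin(\pi\theta-v)/\sin\pi\theta$ and $\omega_+(k)\dd k=\mathrm dv/\pi$. Consequently,
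\[
\log|\phi(0)|^2=\theta\log\frac\pi{\theta\sin\pi\theta}+\frac2\pi\int_0^{\pi\theta}\log(2\sin v)\dd v .
\]
Using $(1+s)(1-\theta)=1$ and $(1+s)\theta=s$, we conclude that $s\mu^{1+s}$ is the constant $K_s$ in \eqref{eq:K}.
\end{proof}

\end{document}
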